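# The Guaranteed Speed-up of an Archive on OneMinMax Is $2^{\Theta(\sqrt{\log n})}$: NSGA-II and SMS-EMOA with One-Point Crossover and Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

An archive lets a multi-objective evolutionary algorithm work with a population much smaller than the Pareto front. Bian, Ren, Li and Qian showed that NSGA-II and SMS-EMOA with one-point crossover then solve OneMinMax in $O(n\log n)$ expected evaluations, a factor $\Theta(n)$ below the known upper bound without an archive. They asked for lower bounds that make this comparison strict. In this paper, we determine how much of the speed-up is guaranteed by the definition of the algorithms, which leaves ties in survivor selection open. We prove that without an archive, both algorithms need $n\cdot2^{\Omega(\sqrt{\log n})}$ evaluations, for every population size and every tie-breaking rule. This bound is optimal up to the constant in the exponent: with a sufficiently large linear population, a tie-breaking rule that inspects bit strings achieves $n\cdot2^{O(\sqrt{\log n})}$. On LeadingOnesTrailingZeroes, the best running time without an archive among rules that see only objective vectors lies between $\Omega(n^2)$ and $O(n^2\log n)$. The exact order under uniformly random tie-breaking remains open.

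## 1 Introduction

A problem with conflicting objectives has a set of optimal trade-offs, its Pareto front. Multi-objective evolutionary algorithms (MOEAs) such as NSGA-II [Deb et al., 2002] and SMS-EMOA [Beume et al., 2007] use one population both to search for this front and to store it. Their population must therefore be at least as large as the front.

An external archive takes over the task of storing. Bian et al. [2024] proved that with an archive, one-point crossover and a constant population size, both algorithms solve OneMinMax in $O(n\log n)$ and LeadingOnesTrailingZeroes (LOTZ) in $O(n^2)$ expected evaluations. The bounds known without an archive are larger by a factor $\Theta(n)$ [Bian and Qian, 2022; Zheng and Doerr, 2024]. This is a comparison of upper bounds, and Bian et al. left lower bounds for the archive-free algorithms as an open problem.

In this paper, we ask which speed-up follows from the algorithms as they define them. Survivor selection often has to choose among solutions that it rates equally, and their pseudo-code does not say how. One might expect a population of size $n$ to cost a polynomial factor whatever the choice, since each solution is picked as a parent with probability $O(1/n)$. This is true without crossover and with uniform crossover (Proposition 1). With one-point crossover, the unavoidable factor on OneMinMax is $2^{\Theta(\sqrt{\log n})}$.

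| | OneMinMax | LOTZ |
|---|---|---|
| Archive, constant $\mu$ [Bian et al., 2024] | $O(n\log n)$ | $O(n^2)$ |
| No archive, earlier upper bounds | $O(n^2\log n)$ | $O(n^3)$ |
| No archive, lower bounds, any $\mu$ | $\Omega(n2^{0.4\sqrt{\log n}})$ [Thm 1, every rule] | $\Omega(n^2)$ [Thm 2, every value-based rule] |
| No archive, suitable rule | $O(n2^{9\sqrt{\log n}})$ [Thm 3, rule inspects bit strings] | $O(n^2\log n)$ [Thm 4, value-based rule] |

*Table 1: Expected evaluations of NSGA-II and SMS-EMOA with one-point crossover. The upper bounds without an archive use a sufficiently large population size $\mu=\Theta(n)$. A value-based tie-breaking rule sees only objective vectors.*

Table 1 summarizes the results. On OneMinMax, the archive always saves more than any power of $\log n$. However, no argument that is independent of tie-breaking can prove a saving of $n^\varepsilon$. The rule of Theorem 3 is built to exhibit this limit and is not meant for practical use.

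The closest earlier lower bound is due to Doerr and Qu [2023a], who proved $\Omega(\mu n\log n)$ for mutation-based NSGA-II on OneMinMax with $4(n+1)\le\mu\le n^{2-\varepsilon}$. They also pointed out that crossover calls for stronger arguments, because the genotypes matter as well as the number of solutions per objective vector [Doerr and Qu, 2023b]. To our knowledge, Theorem 1 is the first bound of order $\omega(n\log n)$ for the crossover-based algorithms on OneMinMax that covers all population sizes.

Faster archive-free variants have been obtained by changing parent selection [Bian and Qian, 2022] or by growing the population during the run [Doerr et al., 2025b]. Changing only the tie-breaking, Doerr et al. [2025a] made NSGA-II less sensitive to $\mu$, but their bounds for $\mu=\Theta(n)$ remain $O(n^2\log n)$ and $O(n^3)$.

Our proofs draw on three older ideas. Tracing ancestry is the basis of the family-tree method [Witt, 2006]. Treating crossover points as inherited marks goes back to Fisher's [1954] junctions. Combining segments along a binary tree is known as gene pyramiding [Servin et al., 2004], where the breeder chooses the mating pairs. Here the pairs are random, and the factor $2^{\Theta(\sqrt{\log n})}$ arises from this restriction.

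## 2 Preliminaries

We write $\log$ for $\log_2$, and $[p..q]$ for $\{p,\dots,q\}$. We assume that $n$ is large and set $L=\lceil4\log n\rceil$.

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,f_2)$ over $\{0,1\}^n$. A solution *dominates* another if it is at least as good in both objectives and better in one. The *Pareto front* consists of the objective vectors of the solutions that no solution dominates. Non-dominated sorting gives rank 1 to the non-dominated members of a set, rank 2 to the non-dominated members of the rest, and so on.

### 2.2 NSGA-II and SMS-EMOA

We use the algorithms of Bian et al. [2024]. Both start from $\mu$ independent uniform strings. Individuals are distinct objects even if their strings agree.

A *mating* selects two parents $x,y$ independently. With probability $0.9$, it draws a *cut* $k\in[1..n]$ uniformly and forms $x_1\dots x_ky_{k+1}\dots y_n$ and $y_1\dots y_kx_{k+1}\dots x_n$. Otherwise it copies $x$ and $y$. Mutation then flips each bit independently with probability $1/n$.

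**NSGA-II** performs $\mu/2$ matings per generation. Among parents and offspring, it keeps the best $\mu$, first by smaller rank and then by larger crowding distance. To compute the latter, the individuals of a rank are sorted by each objective. The two ends of a list receive $\infty$, every other individual receives the normalized difference between its neighbors, and the two contributions are added. Parents are selected by binary tournaments with replacement, using the same criteria and a fair coin for ties.

**SMS-EMOA** performs one mating per generation, with uniformly selected parents, and creates only the first offspring. From the worst rank, it then removes an individual of minimal hypervolume contribution, while preserving the two extreme points. We only need that an individual contributes zero if another one has the same objective vector.

The *running time* is the number of evaluations until the population, or the archive if there is one, covers the Pareto front. Both algorithms satisfy the following property when $\mu\ge n$.

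> **(P)** Given the past, each individual is selected as the first parent of the next mating with probability at most $2/n$, and likewise as the second parent.

### 2.3 Tie-Breaking Rules

A *tie-breaking rule* settles the choices left open above: the sorting order of equal values, the survivors among individuals of equal rank and crowding distance, and the minimizer that SMS-EMOA removes. It may be randomized and may depend on the whole history. It cannot create or alter a solution or override a strict preference. A rule is *value-based* if it uses only the objective vectors of current and earlier individuals, and its own random bits. Uniformly random tie-breaking is value-based.

### 2.4 OneMinMax and LeadingOnesTrailingZeroes

**Definition 1** [Giel and Lehre, 2010]. OneMinMax maps a string to its number of zeros and its number of ones.

**Definition 2** [Laumanns et al., 2004]. LOTZ maps a string to its number of leading ones and its number of trailing zeros.

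Both fronts equal $\{(a,n-a)\mid a\in[0..n]\}$, and covering either requires $1^n$. Without an archive, the running time is infinite for $\mu\le n$.

## 3 Analysis of Lower Bounds without an Archive

We prove in Theorem 1 that one-point crossover cannot assemble $1^n$ quickly in a large population. The idea is to record every cut and every bit flip as an inherited mark. The string $1^n$ must carry closely spaced marks, but a mark rarely acquires a close neighbor before it has been used many times. We then show that spreading many marks requires spreading about as many new ones, namely the cuts that bring them together.

**Theorem 1.** *Consider NSGA-II or SMS-EMOA with $\mu\ge n$, any tie-breaking rule and any objective function. With probability $1-o(1)$, the string $1^n$ is not among the first $n2^{\lfloor0.4\sqrt{\log n}\rfloor}$ evaluated strings. In particular, without an archive, the expected running time on OneMinMax is $\Omega(n2^{0.4\sqrt{\log n}})$ for every $\mu$.*

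The only property of selection used in the proof is (P).

**Marks.** An offspring $z$ has an *own mark* $(z,p)$ at position $p$ if its mating used the cut $p$, or if mutation flipped its bit $p$. The mark is *born* in that mating. An individual *carries* $(z,p)$ if it is $z$, or if it inherited position $p$ from a parent that carries $(z,p)$.

A *use* is a mating together with one of its two parent slots. It is a use *of* a mark if the parent in that slot carries the mark. We need two facts.

* **(F1)** Given the past and the parents, a mating creates at most 4 marks in expectation. It creates a mark in a given set of $s$ positions with probability at most $3s/n$. A given offspring has own marks at two given positions with probability at most $3/n^2$.
* **(F2)** Given the history up to the birth of a mark, its expected number of uses in the next $t$ matings is at most $e^{4t/n}$.

Fact (F1) follows from the operators. For (F2), each use creates at most one new carrier, so a mark with $X$ uses has at most $1+X$ carriers. By (P), a mating multiplies $1+X$ by at most $1+4/n$ in expectation.

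Let $J$ be an interval of positions. An offspring without an own mark in $J$ inherits all of $J$ unchanged from one parent. Starting at $x$, move to this parent for as long as possible. We call the individual reached the *origin of $J$ in $x$*. It is an initial individual or has an own mark in $J$. Within $J$, it has the same bits and carries the same marks as $x$.

**Scales.** Set
$$h=\lfloor0.4\sqrt{\log n}\rfloor,\qquad N=2^hn,\qquad R=8^h,$$
and, for $j\in[0..h]$,
$$a_j=R^{2j+1},\qquad d_j=n/R^{2j+2}.$$
Since $\log d_h=\log n-6h(h+1)\ge0.04\log n-2.4\sqrt{\log n}$, all $d_j$ are at least $2L$.

Partition the first $N$ matings into *$j$-blocks* of $2^jn$ consecutive matings. A mark $(z,p)$ born in these matings is

* *$j$-heavy* if it has at least $a_j$ uses in the $j$-block of its birth;
* *$j$-lucky* if $z$ has another own mark within distance $d_j$ of $p$, or if one of the first $a_j$ matings that use $(z,p)$ creates a mark within distance $d_j$ of $p$;
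* *$j$-ordinary* if it is neither.

By (F1) and $a_jd_j=n/R$, the expected number of $j$-lucky marks is at most
$$2N\cdot n\cdot2d_j\cdot\frac3{n^2}+4N\cdot a_j\cdot\frac{3(2d_j+1)}n\le\frac{48N}R.\tag{1}$$

**Lemma 1.** *Let $I$ be a $j$-block. No individual created by the end of $I$ carries two $j$-ordinary marks that were born in $I$ and lie within distance $d_j$ of each other.*

*Proof.* Suppose that $x$ carries such marks at positions $p\le q$, and let $y$ be the origin of $[p..q]$ in $x$. As $y$ carries both marks, it was created in $I$, and so it has an own mark $w$ in $[p..q]$. One of the two marks, say $u$, differs from $w$.

If $u$ is an own mark of $y$, then $u$ is $j$-lucky. Otherwise, the mating that created $y$ uses $u$. Since $u$ is not $j$-heavy, this is one of the first $a_j$ matings that use $u$. It creates $w$, so $u$ is again $j$-lucky. Both cases are contradictions. ∎

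**Lemma 2.** *Let $H_j$ be the expected number of $j$-heavy marks. For $j<h$, we have $H_{j+1}\le2H_j+60N/R$.*

*Proof.* Fix a $(j+1)$-block $I$ with first half $I_1$ and second half $I_2$. A $(j+1)$-heavy mark born in $I_2$ is also $j$-heavy. Thus, apart from $j$-heavy and $j$-lucky marks, it remains to count
$$U=\{\text{marks born in }I_1\text{ that are }(j+1)\text{-heavy and }j\text{-ordinary}\}.$$
Each $u\in U$ has at least $a_{j+1}-a_j\ge a_{j+1}/2$ uses in $I_2$. Give $u$ weight 1 and divide it evenly among these uses. Each share is at most $2/a_{j+1}$, and all shares sum to $|U|$.

Fix a use in $I_2$, with parent $x$. The marks of $U$ carried by $x$ have distinct positions. Indeed, if two shared a position, the individual in which the younger was born would carry both, contradicting Lemma 1.

Order these marks by position. At most $n/d_j+1\le2n/d_j$ of them have no successor within distance $d_j$, and we discard their shares for this use. There are $|I|$ uses in $I_2$, so the total discarded weight is at most
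$$|I|\cdot\frac{2n}{d_j}\cdot\frac2{a_{j+1}}=\frac{4|I|}R.\tag{2}$$

Now let $u$, at position $p$, have its successor at a position $q\le p+d_j$. By Lemma 1, $x$ was created in $I_2$. Trace $[p..q]$ back from $x$ for as long as the current individual has no cut in $[p..q-1]$. An individual created in $I_2$ has no own mark in $U$. Hence each step preserves the marks of $U$ in $[p..q]$, and by Lemma 1 it leads to another individual created in $I_2$.

The trace therefore stops at an offspring $y$, created in $I_2$, whose cut $k$ lies in $[p..q-1]$. Then $x$ carries the mark $w=(y,k)$. We pass the share of $u$ for this use to $w$.

The mark $w$ determines $u$, because $u$ is the rightmost mark of $U$ that $y$ carries at a position at most $k$. So $w$ receives total weight at most 1. It also receives at most one share for each of its uses in $I_2$. If $w$ is not $j$-heavy, it thus receives at most $2a_j/a_{j+1}=2/R^2$.

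Summing over all $(j+1)$-blocks and using (2) and (F1) gives
$$\mathbb E\Big[\sum_I|U|\Big]\le H_j+\frac{8N}{R^2}+\frac{4N}R.$$
Adding $H_j$ and the bound (1) proves the lemma. ∎

*Proof of Theorem 1.* If $\mu>n^2$, the first $N$ evaluated strings are uniform, and the claim is immediate. So let $\mu\le n^2$.

By (F1), (F2) and Markov's inequality, $H_0\le4Ne^4/R\le220N/R$. Lemma 2 yields
$$H_h+\frac{60N}R\le2^h\cdot\frac{280N}R=\frac{280n}{2^h}.$$
By (1), this also bounds the expected number of marks that are not $h$-ordinary.

With probability at least $1-\mu n2^{-L}\ge1-1/n$, no initial individual has $L$ consecutive ones. Assume this, and suppose that one of the first $N$ matings creates $x=1^n$. The origin in $x$ of any interval of length $L$ is not initial, so $x$ carries a mark in that interval.

Hence $x$ carries two marks in each of $\lfloor n/(2L)\rfloor$ disjoint intervals of length $2L$. By Lemma 1 with $j=h$, one mark of each pair is not $h$-ordinary. By Markov's inequality, so many such marks exist with probability $O(L/2^h)=o(1)$. ∎

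Compared with the $O(n\log n)$ bound of Bian et al. [2024], Theorem 1 shows that the archive gives a speed-up of at least $2^{(0.4-o(1))\sqrt{\log n}}$ on OneMinMax.

On LOTZ, a value-based rule cannot see the middle of the strings. The marks then have to be collected a few at a time, which gives a larger bound.

**Theorem 2.** *For NSGA-II or SMS-EMOA on LOTZ, with $\mu\ge n$ and a value-based rule, the running time is $\Omega(n^2)$ with probability $1-o(1)$.*

*Proof.* As before, we may assume $\mu\le n^2$. We consider only the first $n^2$ matings. Let $\ell_1,\ell_2$ be the largest values of $f_1,f_2$ evaluated so far, and call the positions in $[\ell_1+2..n-\ell_2-1]$ *free*.

Flipping a set of free positions in all initial individuals flips it in all descendants, and changes no objective vector or decision so far. Thus, given the observed vectors, the next string to be evaluated is uniform on the free positions. By a union bound, the following event $E$ has probability $1-O(1/n)$: no initial individual has $L$ equal consecutive bits, and no offspring has $L$ equal consecutive bits among the positions that were free just before its evaluation.

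Divide the run into stages. At the start of a stage, let $W$ and $W'$ be the first and last $2L$ free positions. The stage ends with the first mating in which an offspring is all ones on $W$ or all zeros on $W'$. On $E$, one evaluation raises each $\ell_i$ by at most $L$, so a stage removes at most $8L$ free positions. At least $s=\lfloor n/(10L)\rfloor$ stages must therefore end before $1^n$ is found.

Let $\tau=\lfloor(n\ln n)/8\rfloor$. Call a stage *exceptional* if, within its first $\tau$ matings, an offspring has an own mark in $W\cup W'$ and carries another mark born there during the stage. By (F1) and (F2), this has probability
$$O\Big(\frac{\tau L}n\cdot(1+e^{4\tau/n})\cdot\frac Ln\Big)=o(1).$$

On $E$, a stage that ends within $\tau$ matings is exceptional. To see this, let the final offspring be all ones on $W$; the case of $W'$ is symmetric. By $E$, the origins of both halves of $W$ were created during the stage. The origin of $W$ therefore carries two marks born in $W$ during the stage, and it has an own mark in $W$.

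By Markov's inequality, with probability $1-o(1)$ at most half of the first $s$ stages are exceptional. The running time is then at least $\min\{n^2,s\tau/2\}=\Omega(n^2)$. ∎

## 4 Analysis of Upper Bounds without an Archive

In this section, we show that Theorem 1 is optimal up to the constant in the exponent, and Theorem 2 up to a logarithmic factor. Let $\kappa=4$ for NSGA-II and $\kappa=1$ for SMS-EMOA. For a constant $\varepsilon>0$, we assume
$$(\kappa+\varepsilon)(n+1)\le\mu\le n^{O(1)}.\tag{3}$$
Put $F=\mu-\kappa(n+1)=\Omega(\mu)$. A *round* consists of $\mu$ evaluations, and so contains at least $\mu/2$ matings.

At each survivor selection, our rules name a *reserve* of at most $F$ non-dominated candidates. The next lemma rests on the counting arguments of Zheng and Doerr [2023; 2024].

**Lemma 3.** *On OneMinMax and LOTZ, under (3), the following statements hold.*

1. *Ties can be broken so that the reserve and all non-dominated objective vectors survive.*
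2. *Each non-dominated member of the population is selected as a given parent with probability $\Omega(1/\mu)$.*
3. *Given a list of reserve members, possibly with repetitions, the rule can collect a separate set of $r$ copies for each entry in $O(\log n)$ expected rounds, provided that the copies fit in the reserve and stay non-dominated.*

*Proof.* (1) In NSGA-II, there is nothing to show if all of rank 1 survives. Otherwise, note that rank 1 has at most $n+1$ vectors, and each occupies a contiguous block in both sorted lists. Only the ends of these blocks can have positive crowding distance, and at least one individual per vector does. These at most $4(n+1)$ individuals survive. At least $F$ places remain to be filled freely from those tied at zero.

In SMS-EMOA, rank 1 is safe if there is another rank. Otherwise, fix one representative per vector, including the preserved extreme points. At least $F+1$ other individuals contribute zero, and the rule removes one that is outside the reserve.

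(2) This is clear for SMS-EMOA. In NSGA-II, at least $F$ members have rank above 1 or crowding distance zero. A non-dominated member wins against each with probability at least $1/2$, so it is selected with probability at least $F/(2\mu^2)$.

(3) Treat each distinct member with its total quota. Suppose that it and its reserved copies number $i$ at the start of a round. By (2), each mating copies one of them, without crossover or bit flips, with probability $\Omega(i/\mu)$. So with constant probability, the round fills the quota or multiplies $i$ by $1+\Omega(1)$. By Chernoff and union bounds, from any state, $O(\log n)$ rounds fill all quotas with probability at least $1/2$. ∎

The difficulty on OneMinMax is that many short segments of ones must be extended in parallel. Random mating joins two segments only if both are common in the population. We make all segments common by first packing them into few individuals and copying those. The packing is a smaller problem of the same kind, and we solve it recursively.

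**Theorem 3.** *For NSGA-II or SMS-EMOA on OneMinMax without an archive, and with $\mu$ satisfying (3), there is a tie-breaking rule with expected running time $O(\mu2^{9\sqrt{\log n}})$.*

*Proof.* All solutions are non-dominated, so any candidate may enter the reserve. Let $\lambda=\lceil\sqrt{\log n}\rceil$, and let $K$ be the largest power of two not exceeding $n/\log^2n$.

**Packing tasks.** An *item* is a set of positions. An individual *holds* it if it has ones at all these positions. For powers of two $m,V$ and an integer $\sigma\ge0$, an *$(m,V,\sigma)$-task* consists of:

* disjoint intervals $W_1,\dots,W_m$ from left to right, called *windows*, with at least $2^\sigma V$ cuts in each *gap* $\{k\mid\max W_i\le k<\min W_{i+1}\}$;
* for each window, a list of $V$ items contained in it, each with a holder in the reserve.

A *solution* is a list of $V$ reserve members, together with a bijection for each window that assigns its items to entries holding them.

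If $m=1$, the given holders are a solution. Otherwise, we perform merge steps $i=0,\dots,\log m-1$. Before step $i$, there are $M=m/2^i$ current windows. Each spans $2^i$ original windows and has $V$ items with holders. Set
$$b=\min\{2^{\lfloor\sigma/2\rfloor+\lambda},\,M/2\}.$$
The step has three parts.

*(a) Pack.* Divide the current windows into groups of $b$ consecutive windows, and regard each group as one window with $bV$ items. Two consecutive odd-numbered groups are separated by more than $b2^i$ original gaps, and hence by at least $2^{\sigma+i}bV$ cuts. The odd-numbered groups thus form an
$$\big(M/(2b),\ bV,\ \sigma+i\big)\text{-task},\tag{4}$$
and so do the even-numbered groups. Solve both tasks recursively, obtaining $2bV$ entries in total.

*(b) Copy.* Collect $r=\lfloor F/(4bV)\rfloor$ copies for each entry, using Lemma 3. We will always have $2bV\le mV\le K=o(F)$, so $r\ge F/(8bV)$. Every current item now has a designated set of $r$ holders. These sets are disjoint for different items of the same window.

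*(c) Join.* Pair the first current window with the second, the third with the fourth, and so on. Let $\alpha$ and $\beta$ be items of the left and right window of a pair. A mating *joins* $\alpha$ and $\beta$ if its first parent is a designated holder of $\alpha$, its second parent is a designated holder of $\beta$, its cut lies in the gap of the pair, and no bit of its first offspring is flipped. That offspring holds $\alpha\cup\beta$.

Different joins are mutually exclusive. By Lemma 3 and $b^2\le2^\sigma4^\lambda$, each has conditional probability
$$\Omega\Big(\frac{r^2}{\mu^2}\cdot\frac{2^\sigma V}n\Big)\ge\rho:=\frac c{4^\lambda Vn}$$
for a constant $c>0$. The rule knows the exact conditional probability $\rho'$ from the history. When the join occurs, the rule records it with probability $\rho/\rho'$. Each mating then records each join with probability exactly $\rho$, independently of the past.

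For every pair of windows, the rule reserves the offspring of the first $\lceil10V\ln n\rceil$ recorded joins. A pair receives a record with probability $V^2\rho=cV/(4^\lambda n)$ per mating. By Chernoff and union bounds, all pairs are finished in $O(4^\lambda\log n)$ expected rounds.

The records of a pair are independent uniform edges between its $V$ left items and its $V$ right items. If they contain no perfect matching, Hall's theorem gives sets $A,B$ on the two sides with $|A|+|B|=V+1$ and no edge between them. For $s=\min\{|A|,|B|\}\ge1$, there are at most $2n^{2s}$ choices of these sets. An edge falls in $A\times B$ with probability at least $s/(2V)$. The failure probability is therefore at most
$$\sum_{s\ge1}2n^{2s}n^{-5s}=O(n^{-3}).$$

If some pair fails, the rule releases the records and repeats (c). This takes $O(1)$ attempts in expectation. Once all pairs have a perfect matching, each pair becomes one window, whose $V$ items are the unions along the matching. The rule keeps their holders and releases the other individuals of this call.

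After the last step, one window remains. Its $V$ items each contain one item of every original window, and every original item is used once. Their holders solve the task.

**Size of the reserve.** We start only from $(K,1,0)$-tasks. By (4), the product $mV$ at least halves in every recursive call. A call that waits for a sub-task stores $O(mV)$ individuals, so all waiting calls together store $O(K)$. The single call executing (b) or (c) also stores at most $F/2$ copies and $O(K\log n)$ records. The total is $F/2+o(n)\le F$.

**Number of calls.** Consider a call at recursion depth $k$ that has at least two windows. Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_k$ be the third parameters along its recursion path. By (4), $\sigma_{j+1}-\sigma_j$ is the index of the merge step that made the next call. The call is thus determined by this sequence and by $k$ choices between odd and even.

The choice $b=M/2$ produces a task with one window, so it does not occur on this path. From depth $j$ to depth $j+1$, the value of $\log m$ therefore drops by
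$$(\sigma_{j+1}-\sigma_j)+1+\lfloor\sigma_j/2\rfloor+\lambda\ \ge\ \sigma_{j+1}/2+\lambda.$$
It follows that
$$\sum_{j=1}^k(\sigma_j+2\lambda)\le2\log n.$$
In particular, $k\le\lambda$, and the non-decreasing sequence $(\sigma_j+2\lambda)_{j=1}^k$ is a partition of an integer at most $2\log n$. An integer $t$ has at most $e^{\pi\sqrt{2t/3}}$ partitions [Apostol, 1976, Theorem 14.5]. Hence the number of calls with at least two windows is at most
$$2^\lambda(2\log n+1)\,e^{\pi\sqrt{(4/3)\log n}}=O(2^{6.3\lambda}\log n).$$
Each call has at most $\log n$ merge steps. Parts (b) and (c) of a step take $O(4^\lambda\log n)$ expected rounds. A $(K,1,0)$-task is thus solved in $O(2^{8.3\lambda}\log^3n)$ expected rounds.

**Covering the front.** In the first phase, the rule obtains $1^n$ and $0^n$. Whatever its parents, an offspring has a one at a given position with probability at least $1/n$. Holders for any $K$ single positions can therefore be collected in $O(\log n)$ expected rounds.

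Given a holder of $[1..p]$ with $p\le n-K+1$, consider the windows
$$[1..p],\ \{p+1\},\ \dots,\ \{p+K-1\},$$
each being its own only item. They form a $(K,1,0)$-task, whose solution holds $[1..p+K-1]$. Start at $p=1$, and take $p=n-K+1$ in the last task. After $O(\log^2n)$ tasks we have $1^n$. The rule keeps it and obtains $0^n$ symmetrically.

The second phase uses the idea of Bian et al. [2024]. The rule collects $\lfloor F/4\rfloor$ copies of each extreme string. For every $k\in[1..n-1]$, a mating then creates $1^k0^{n-k}$ with probability $\Omega(1/n)$. No objective vector is lost, so the front is covered after $O(\log n)$ further expected rounds.

In total, the expected number of rounds is $O(2^{8.3\lambda}\log^5n)=O(2^{9\sqrt{\log n}})$. ∎

Every algorithm needs $n+1$ evaluations to cover the front. Against this rule with $\mu=\Theta(n)$, an archive can therefore save a factor of at most $2^{O(\sqrt{\log n})}$.

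The main reason for the short running time is that one-point crossover passes on whole segments intact. A family-tree argument in the style of Witt [2006] shows that two common alternatives do not allow it.

**Proposition 1.** *Let $\mu\ge n$, and let the tie-breaking rule be arbitrary. With probability $1-o(1)$, creating $1^n$ takes $\Omega(n^2/\log n)$ evaluations if crossover is removed, and $\Omega(n^{3/2}/\sqrt{\log n})$ if it is replaced by uniform crossover.*

*Proof.* We may assume $\mu\le n^2$ and consider $t\le n^2$ matings. Give initial individuals depth 0, and give an offspring one more than the larger depth of its parents. By (P), a mating multiplies $\sum_x2^{\mathrm{depth}(x)}$, summed over all individuals created so far, by at most $1+16/n$ in expectation. So with probability $1-o(1)$, all depths after $t$ matings are $O(t/n+\log n)$.

By Chernoff and union bounds, with probability $1-o(1)$, all initial strings have at most $2n/3$ ones, and no offspring exceeds both parents by more than $g$ ones. Here $g=O(\log n)$ without crossover, and $g=O(\sqrt{n\log n})$ with uniform crossover. Creating $1^n$ then needs depth at least $n/(3g)$, which gives both bounds. ∎

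For LOTZ, a much simpler rule suffices. It spends the reserve on one promising objective vector, an idea related to diversity-based parent selection [Covantes Osuna et al., 2020].

**Theorem 4.** *For NSGA-II or SMS-EMOA on LOTZ without an archive, and with $\mu$ satisfying (3), there is a value-based rule with expected running time $O(\mu n\log n)$.*

*Proof.* The rule works in stages. At the start of a stage, it picks a vector $v$ of the population with maximal $f_1+f_2$. If this sum is $n$, it picks one with a missing neighbor on the Pareto front. The reserve consists of as many candidates with vector $v$ as possible, up to $F$. The stage ends when a larger sum or a new vector of the front appears.

By Lemma 3, the maximal sum never decreases and no vector of the front is lost. So there are at most $2n$ stages.

During a stage, $v$ is non-dominated. By Lemma 3, within $O(\log n)$ expected rounds the stage ends or the reserve is full. If the sum is below $n$, flipping the first zero of a reserve member increases it. If the sum is $n$, flipping its first zero or its last one gives the missing neighbor. With a full reserve, each mating thus ends the stage with probability $\Omega(1/n)$, which takes $O(1)$ further expected rounds. Summing over the stages proves the theorem. ∎

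## 5 Conclusion

For NSGA-II and SMS-EMOA with one-point crossover on OneMinMax, the best archive-free running time over all population sizes and tie-breaking rules is $n\cdot2^{\Theta(\sqrt{\log n})}$. This makes the comparison of Bian et al. [2024] strict on that problem. It also shows that a proof of a polynomial speed-up must use how ties are broken. On LOTZ, a value-based rule brings the archive-free algorithms within a logarithmic factor of the bound known with an archive.

We have not determined the running times under uniformly random tie-breaking, where we expect the earlier upper bounds to be tight. It also remains to close the logarithmic gap on LOTZ and to find the right constant in the exponent on OneMinMax.
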